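# A Short Proof that Low ℓ₁-Norm Guarantees Sparsifiability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the following question: how much accuracy does a linear predictor $\mathbf w$ lose when it is replaced by a random sample of $S$ of its features? Shalev-Shwartz and Srebro proved a high-probability bound by combining McDiarmid's inequality with a separate estimate of the mean loss. We show that one application of Jensen's inequality replaces both steps. The proof takes a few lines, uses no martingales and cites no concentration theorem. It also gives a stronger result: for a $\lambda$-Lipschitz loss, the excess loss is at most $\lambda\|\mathbf w\|_1\sqrt{2\log(2/\delta)/S}$ with probability at least $1-\delta$. We add a short proof of the matching lower bound that avoids hypercontractivity.

## 1 Introduction

A predictor with small $\ell_1$-norm may still use a very large number of features. One remedy is to draw $S$ features at random, with probabilities proportional to their weights, and to keep only those. The main theorem of Shalev-Shwartz and Srebro [11, Theorem 1] says that this works for every distribution with features in $[-1,1]$ and every $\lambda$-Lipschitz loss. With probability at least $1-\delta$, the expected loss grows by no more than

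$$\sqrt2\,\frac{\lambda\|\mathbf w\|_1}{\sqrt S}\left(\sqrt{\log(1/\delta)}+5\right). \tag{1}$$

On one fixed instance, the change in the prediction is a sum of independent bounded variables and is easy to control. The difficulty is that the same draw is used for all instances, and the loss averaged over instances is no longer such a sum. The earlier proofs treat this average as a general function of $S$ independent variables. They show that it is concentrated around its mean, and then bound the mean by a second argument.

In this paper we use instead the fact that a bound on exponential moments survives averaging, however dependent the averaged variables are. The calculation for one instance therefore already proves the theorem. We include that calculation in full, and the constant 5 in Eq. 1 drops to $\sqrt{\log 2}<0.84$.

**Related work** Approximating a convex combination by sampling from it is Maurey's empirical method [6]. Schapire et al. [10] applied it to voting classifiers, using a Chernoff bound on each example. The usual variance analysis of the method shows that a good sparse predictor exists. Combined with Markov's inequality, it gives only a polynomial dependence on $1/\delta$, and so does not prove Eq. 1. Shalev-Shwartz, Srebro and Zhang [12] study the trade-off between accuracy and sparsity for further algorithms.

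The simplest earlier route to Eq. 1 that we know is that of Rahimi and Recht [7]. They show that an average of $S$ i.i.d. vectors in the unit ball of a Hilbert space is within $(1+\sqrt{2\log(1/\delta)})/\sqrt S$ of its mean with probability at least $1-\delta$. Applied in $L^2$ of the data distribution, this implies Eq. 1. Their proof bounds the mean more quickly than [11] does, by a variance computation, but it keeps both stages and relies on McDiarmid's inequality [5]. Section 5 compares the proofs step by step.

The tools used here are classical. Lemma 1 is Hoeffding's lemma [3], and its proof is the textbook one (see [8, Lemma 1.8]). Averaging a pointwise exponential-moment bound before applying Markov's inequality is the basic step of PAC-Bayesian analysis [4], [1, Section 2.1]. We need only the easiest case, where the posterior equals the prior, with the data distribution acting as the prior and the drawn features as the sample. Our contribution is the observation that this step alone gives the full sparsification theorem. For the lower bound we keep the example of [11] and analyze it with a complex Riesz product, a device usually traced to Salem and Zygmund [9] (see also [2]).

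## 2 Problem Setting

We work in the setting of [11]. Instances lie in $\mathcal X=[-1,1]^n$, targets lie in a set $\mathcal Y$, and $\mathcal D$ is a distribution on $\mathcal X\times\mathcal Y$. A loss $L:\mathbb R\times\mathcal Y\to\mathbb R$ is called $\lambda$-Lipschitz if $|L(a,y)-L(b,y)|\le\lambda|a-b|$ for all $a,b,y$. The expected loss of a predictor $\mathbf u\in\mathbb R^n$, which we assume is well defined, is

$$R(\mathbf u)=\mathbb E_{(\mathbf x,y)\sim\mathcal D}\,[L(\langle\mathbf u,\mathbf x\rangle,y)].$$

We write $\|\mathbf u\|_0$ for the size of the support of $\mathbf u$, $\mathbf e^j$ for the $j$th standard basis vector, and $[n]$ for $\{1,\dots,n\}$. Logarithms are natural.

## 3 Guaranteed Sparsification

We first recall the procedure. Signs can be absorbed into the features and the zero predictor is already sparse, so let $\mathbf w\in\mathbb R^n_+$ be non-zero. Put $\mathbf p=\mathbf w/\|\mathbf w\|_1$. Draw independent indices $\mathbf r=(r_1,\dots,r_S)$ with $\mathbb P[r_k=j]=p_j$, and output

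$$\tilde{\mathbf w}=\frac{\|\mathbf w\|_1}{S}\sum_{k=1}^S\mathbf e^{r_k}. \tag{2}$$

By construction, $\|\tilde{\mathbf w}\|_0\le S$.

**Theorem 1** *Fix a distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, a $\lambda$-Lipschitz loss, a non-zero $\mathbf w\in\mathbb R^n_+$, an integer $S\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathbf r$, the predictor in Eq. 2 satisfies*

$$R(\tilde{\mathbf w})\le R(\mathbf w)+\lambda\|\mathbf w\|_1\sqrt{\frac{2\log(2/\delta)}{S}}.$$

Since $\sqrt{\log(2/\delta)}\le\sqrt{\log(1/\delta)}+\sqrt{\log2}$, this implies the bound of Eq. 1 under the same hypotheses and for every $S$ and $\delta$. For example, an excess loss of at most $\epsilon$ is guaranteed with probability $0.99$ once $S\ge 11\,(\lambda\|\mathbf w\|_1/\epsilon)^2$, whereas Eq. 1 requires a constant above $102$. The bound is also smaller than the one obtained from [7] whenever $\delta\le0.98$.

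**Proof of Theorem 1** Define

$$Z(\mathbf x)=\sum_{k=1}^S\big(x_{r_k}-\langle\mathbf p,\mathbf x\rangle\big),\qquad V=\mathbb E_{\mathbf x}|Z(\mathbf x)|.$$

We have $\langle\tilde{\mathbf w}-\mathbf w,\mathbf x\rangle=\|\mathbf w\|_1Z(\mathbf x)/S$, so the Lipschitz condition gives

$$R(\tilde{\mathbf w})\le R(\mathbf w)+\lambda\|\mathbf w\|_1V/S. \tag{3}$$

Let $t=\sqrt{2\log(2/\delta)/S}$. For each fixed $\mathbf x$, the $S$ terms of $Z(\mathbf x)$ are independent, so Lemma 1 below gives $\mathbb E_{\mathbf r}\,e^{\pm tZ(\mathbf x)}\le e^{St^2/2}$. By Jensen's inequality, and because $\mathbb E_{\mathbf r}$ is a finite sum and commutes with $\mathbb E_{\mathbf x}$,

$$\mathbb E_{\mathbf r}\,e^{tV}\;\le\;\mathbb E_{\mathbf r}\mathbb E_{\mathbf x}\,e^{t|Z(\mathbf x)|}\;\le\;\mathbb E_{\mathbf x}\mathbb E_{\mathbf r}\big[e^{tZ(\mathbf x)}+e^{-tZ(\mathbf x)}\big]\;\le\;2e^{St^2/2}. \tag{4}$$

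Markov's inequality now yields $\mathbb P[V>St]\le e^{-St^2}\cdot 2e^{St^2/2}=\delta$. When $V\le St$, Eq. 3 gives the claim. □

**Lemma 1** *For every probability vector $\mathbf p$, every $\mathbf x\in[-1,1]^n$ and every $t\in\mathbb R$,*

$$\sum_j p_j\,e^{t(x_j-\langle\mathbf p,\mathbf x\rangle)}\le e^{t^2/2}.$$

**Proof** Let $M(t)=\sum_jp_je^{tx_j}$. Since $x_j^2\le1$ we have $M''\le M$, and so $(\log M)''=M''/M-(M'/M)^2\le1$. At zero, $\log M$ has value $0$ and slope $\langle\mathbf p,\mathbf x\rangle$. Taylor's theorem gives $\log M(t)\le t\langle\mathbf p,\mathbf x\rangle+t^2/2$. □

## 4 Tightness

The proof of the main theorem is complete, and nothing in this section is needed for it. Shalev-Shwartz and Srebro also showed that the order $(\|\mathbf w\|_1/\epsilon)^2$ for the number of features cannot be improved [11, Theorem 2]. Their argument uses a Khintchine inequality for biased variables, which they derive from a hypercontractive estimate. A single bounded test function does the same job, and improves their constant from $45$ to $12$.

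**Theorem 2** *Let $L(a,y)=|a-y|$, $B>2$ and $l>0$. There is a distribution with $\pm1$ features and targets such that some $\mathbf w$ with $\|\mathbf w\|_1=B$ has $R(\mathbf w)<l$, while for every $\epsilon\in(0,0.1]$, each $\mathbf u$ with $R(\mathbf u)\le\epsilon$ has $\|\mathbf u\|_0\ge B^2/(12\,\epsilon^2)$.*

**Proof** The distribution and the dense predictor are those of [11]. Only the last step differs.

*The data distribution:* Let $a=1/B$ and $n>(B/l)^2$. Let $\xi_1,\dots,\xi_n$ be independent signs with mean $a$, let $y$ be an independent uniform sign, and set $x_j=y\xi_j$. Then $R(\mathbf u)=\mathbb E|\langle\mathbf u,\boldsymbol\xi\rangle-1|$ for all $\mathbf u$.

*A dense predictor:* Take $w_j=B/n$ for all $j$. The variable $\langle\mathbf w,\boldsymbol\xi\rangle$ has mean $1$ and variance at most $B^2/n<l^2$, so $R(\mathbf w)<l$.

*Sparse prediction:* Suppose $R(\mathbf u)\le\epsilon$. Let $J$ be the support of $\mathbf u$ and let $S=|J|$. Since $R(\mathbf 0)=1$, we have $S\ge1$. With $\mathrm i=\sqrt{-1}$, put

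$$H=\prod_{j\in J}\left(1+\mathrm i\,\frac{\xi_j-a}{(1+a)\sqrt S}\right),\qquad \zeta=a+\mathrm i\,\frac{1-a}{\sqrt S}.$$

Since $|\xi_j-a|\le1+a$, we have $|H|^2\le(1+1/S)^S\le e$. The factors of $H$ are independent with mean $1$, and $\mathbb E[\xi_j(\xi_j-a)]=1-a^2$. Hence $\mathbb E H=1$ and $\mathbb E[\xi_jH]=\zeta$ for $j\in J$. Writing $\rho=\sum_ju_j$, we obtain

$$\sqrt e\,\epsilon\;\ge\;\big|\mathbb E[(\langle\mathbf u,\boldsymbol\xi\rangle-1)H]\big|\;=\;|\rho\zeta-1|\;\ge\;\frac{\operatorname{Im}\zeta}{|\zeta|}\;=\;\left(1+\frac{S}{(B-1)^2}\right)^{-1/2}.$$

The second inequality holds because $\operatorname{Im}\zeta/|\zeta|$ is the distance from $1$ to the line $\mathbb R\zeta$. Rearranging gives $S\ge(B-1)^2(e^{-1}-\epsilon^2)/\epsilon^2$. The claim follows from $B-1>B/2$ and $e^{-1}-\epsilon^2>1/3$. □

### 4.1 The original theorem implies the scalar lemma

One may wonder whether Lemma 1 is more than is needed, given the slack in the constant 5. In fact Eq. 1 implies Lemma 1, so any proof of the original theorem establishes at least this much.

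Assume the guarantee of Eq. 1. Apply it with $\mathbf w=\mathbf p$, the absolute loss, and $\mathcal D$ concentrated on the single example $(\mathbf x,-1)$. All predictions lie in $[-1,1]$, so the excess loss is exactly $Z(\mathbf x)/S$. Eq. 1 then says that $Z(\mathbf x)$ is stochastically dominated by $\sqrt{2S}(\sqrt T+5)$, where $T$ is exponential with mean $1$. For $t>0$ and $\theta\in(0,1)$ we have $t\sqrt{2ST}\le\theta T+St^2/(2\theta)$, and therefore

$$\Big(\sum_jp_j\,e^{t(x_j-\langle\mathbf p,\mathbf x\rangle)}\Big)^S=\mathbb E_{\mathbf r}\,e^{tZ(\mathbf x)}\le\frac1{1-\theta}\exp\Big(5t\sqrt{2S}+\frac{St^2}{2\theta}\Big).$$

Take $S$th roots, let $S\to\infty$, and then let $\theta\to1$. This gives Lemma 1 for $t>0$. Replacing $\mathbf x$ by $-\mathbf x$ covers $t<0$.

## 5 Discussion

A proof that quotes McDiarmid's inequality inherits the proof of that inequality, which normally consists of a martingale decomposition, a conditional use of Hoeffding's lemma at each step, and Markov's inequality. The table lists what each proof of Eq. 1 uses after the common Lipschitz step, with the quoted inequalities unfolded.

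| Step | Original proof [11] | Proof via [7] | Section 3 |
|---|---|---|---|
| Hoeffding's lemma with Markov's inequality | twice | once | once |
| Martingale decomposition | yes | yes | no |
| Verification of bounded differences | yes | yes | no |
| Separate bound on the mean | summation of tails | variance in $L^2$ | no |
| Jensen's inequality | no | for the square | for the exponential |

The proof in Section 3 thus removes three steps from the simplest earlier argument we know, and applies Jensen's inequality to a different function. It consists of the usual proof of Hoeffding's inequality for a single instance, together with the first inequality in Eq. 4. Passing from one instance to an arbitrary distribution costs only that inequality, and the tail bound $2e^{-St^2/2}$ is unchanged.
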